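# A One-Pass Private Sketch with Optimal Density-Dependent Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Private function release publishes one summary of a dataset, from which a kernel sum $\sum_x k(x,q)$ can be estimated at any query $q$. For locality-sensitive hash (LSH) kernels, the private RACE sketch of Coleman and Shrivastava achieves $\epsilon$-differential privacy with error of order $(\epsilon^{-1}\sum_x\sqrt{k(x,q)})^{1/2}$, provided that its size is tuned to the query. We determine which functions can replace the inner square root. For concave nondecreasing $g$, error of order $(\epsilon^{-1}\sum_x g(k(x,q)))^{1/2}+\epsilon^{-1}$ is achievable for all LSH kernels if and only if $\int_0^1dp/g(p)<\infty$. The best leading constant is the square root of this integral, up to an absolute factor. The upper bound comes from a single one-pass sketch, needs no tuning to the query, and does not depend on the dimension. On $N$ records, it gives constant relative error for kernel sums as small as $O(\epsilon^{-1}\log(\epsilon N))$, where the earlier dimension-free guarantees needed a power of $N$.

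## 1 Introduction

Kernel sums are used to estimate densities, compare classes and flag outliers. When the records are sensitive, we would like to publish a differentially private summary once and answer every later query from it. For a dataset $\mathcal D$ of at most $N$ records, the function to be released is
$$f_{\mathcal D}(q)=\sum_{x\in\mathcal D}k(x,q).$$

Coleman and Shrivastava [1] gave an efficient solution for LSH kernels in any dimension. Its error is at most of order $\sqrt{N/\epsilon}$, and later work extended this rate to other kernels [2]. In high dimensions, however, most kernel values are small, and $f_{\mathcal D}(q)$ can lie far below $\sqrt{N/\epsilon}$. The finer bound of [1] replaces $N$ by $\tilde f_{\mathcal D}(q)=\sum_x\sqrt{k(x,q)}$, which only partly helps. If all kernel values equal $f/N$, it gives error $(Nf)^{1/4}\epsilon^{-1/2}$. This is smaller than $f$ only when $f\gtrsim N^{1/3}\epsilon^{-2/3}$.

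**Our Contribution:** We construct a layered version of RACE in which $\sqrt k$ is replaced by any concave nondecreasing $g(k)$ with $\int_0^1dp/g(p)<\infty$ (Theorem 4). For example, we may take $g(k)=k\log^{1+\gamma}(e^2/k)$ for any fixed $\gamma\in(0,1]$. Up to a constant, the resulting bound is never worse than that of [1], even if RACE is tuned separately for each query. At low densities it is smaller by a power of $N$.

We also prove that the integral condition is necessary for every $\epsilon$-differentially private mechanism (Theorem 5). In particular, $\gamma=0$ is impossible. Finally, we show that the minimax error over queries with $f_{\mathcal D}(q)\le F$ is
$$\Theta\left(\min\left\{F,\ \sqrt{\frac F\epsilon\log\Big(1+\frac NF\Big)}\right\}\right)$$
for all $0<F\le N$ and $\epsilon>0$ (Theorem 6).

## 2 Background

A dataset is a finite multiset of points in an arbitrary domain. The number $N$ is a public upper bound on its size, and is needed for utility but not for privacy. Logarithms are natural unless marked otherwise. The letter $C$ denotes absolute constants. The failure probability is $\delta\in(0,1/2]$, and we write $L=\log(1/\delta)$.

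### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained by adding a record to the other.

**Definition 1 (Differential Privacy [3]).** A mechanism $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$.

**Theorem 1 (Laplace Mechanism [3]).** *If a vector-valued statistic changes by at most $\epsilon$ in $\ell_1$ norm between neighbors, then adding independent $\mathrm{Lap}(1)$ noise to its coordinates is $\epsilon$-differentially private.*

Privacy parameters add under composition, and post-processing preserves them.

### 2.2 Related Work

The closest results are [1] and the locality sensitive quantization (LSQ) framework of Wagner, Naamad and Mishra [2]. Later papers give faster algorithms or cover more kernels [4, 5, 6, 7]. Their guarantees for private kernel sums are additive and do not shrink with the density at the query. Table 1 lists the dimension-free bounds.

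| Method | Error bound | Comments |
|---|---|---|
| RACE [1] | $\sqrt{\tilde fL/\epsilon}$ | Size must be tuned to $\tilde f$ |
| LSQ [2] | $\sqrt{NL/\epsilon}$ | Also covers the Gaussian kernel |
| This work | $\sqrt{f\log^{1+\gamma}(e^2N/f)\,L/(\gamma\epsilon)}+L/\epsilon$ | One sketch for all densities |
| This work | $\alpha f+\log(2+\epsilon N)\,L/(\alpha\epsilon)$ | One sketch for all $\alpha\in(0,1]$ |

*Table 1: Error at a fixed query with probability $1-\delta$ under $\epsilon$-differential privacy, with constants hidden. Here $f=f_{\mathcal D}(q)$ and $\tilde f=\tilde f_{\mathcal D}(q)$.*

General query release methods, with additive error [8, 9] or relative error [10], pay for the size of the domain or of the query set. Under approximate privacy, Gaussian process noise already gives error independent of $N$ [11]. Our question is therefore specific to pure privacy.

The construction uses several known ideas. Splitting a sum into geometric levels is standard in streaming [12]. Trading the number of hashes against their precision appears in $b$-bit minwise hashing [13]. Per-record budgets appear in individual privacy accounting [14], and bounding sensitivity through contractive updates comes from private set union [15]. The identity that removes the bias of Laplace noise is in [16]. The main new ingredient is a budget rule that lets all levels share one privacy budget.

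The lower bounds start from the observation that pure privacy limits mutual information [17]. They are related to communication lower bounds for sparse disjointness [18], set intersection [19] and correlation estimation [20].

### 2.3 Locality-Sensitive Hashing

**Definition 2.** An *LSH kernel* is a function $k(x,q)=\Pr_{l\sim\mathcal F}[l(x)=l(q)]$, where $\mathcal F$ is a distribution over hash functions.

Examples include the angular, Jaccard and Laplacian kernels, and $e^{-\|x-q\|_p}$ for $1<p\le2$ on bounded regions [7]. As in [1], we take the hash range to be $[W]=\{1,\dots,W\}$. Section 5 treats larger ranges.

### 2.4 RACE Sketch

A RACE sketch has $R$ rows. Each row is a histogram of the dataset under an independent hash function. The count in the cell of $q$ has mean $f_{\mathcal D}(q)$. The private version adds $\mathrm{Lap}(R/\epsilon)$ noise to each count and answers by median-of-means, which uses $R\ge8L$ rows.

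**Theorem 2 (Private RACE [1]).** *With probability $1-\delta$, the error at $q$ is at most*
$$\big(\tilde f_{\mathcal D}(q)^2/R+2R/\epsilon^2\big)^{1/2}\sqrt{32L}.$$

The minimum of this bound over $R\ge 8L$ has order $\sqrt{\tilde f_{\mathcal D}(q)L/\epsilon}+L/\epsilon$. The minimizing $R$ depends on both the query and the private data.

## 3 Private Sketches with Layered RACE

**Definition 3.** A *profile* is a concave nondecreasing function $g:[0,1]\to[0,\infty)$ with $g(0)=0$ and $g(p)>0$ for $p>0$. A jump at $0$ is allowed. We write
$$I_g=\int_0^1\frac{dp}{g(p)},\qquad G_{\mathcal D}(q)=\sum_{x\in\mathcal D}g(k(x,q)).$$

The variance of RACE comes from rare collisions with heavy cells. Observing these collisions takes many rows, but heavy cells tolerate a lot of noise. We therefore build one layer for each cell mass $t=1,2,4,\dots$, with up to $t$ main rows of varying precision. A few pilot rows tell the query how many main rows to read.

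Dividing the privacy budget among the layers would cost a factor of $\log(\epsilon N)$. To avoid this, each record receives one credit balance for all layers. A row charges a record appreciably only when the mass of its cell is close to $t$. Under a random hash this happens at only a few scales, so a typical record spends a constant amount in total. A record that runs out of credit fades out of the later rows.

**Parameters.** Fix a profile with $I_g<\infty$. The sketch consists of $m=\lceil8L\rceil$ independent copies. Put
$$\epsilon_0=\epsilon/m,\qquad s=\min\{1,\epsilon_0\},\qquad \eta=\epsilon_0/20000,\qquad a=\eta/s.$$
Here $s$ is a sampling rate and $a$ is the mass of a sampled record. The levels are $t\in\{1,2,4,\dots,T\}$, where $T$ is the least power of two with $T\ge\max\{1,8\eta N\}$. For each level, define
$$J_t=\lfloor\tfrac14\log_2t\rfloor,\qquad n_{t,j}=\Big\lceil\frac{t\,2^{-j}}{I_g\,g(2^{-j})}\Big\rceil\quad(0\le j\le J_t),\qquad b_{t,i}=\#\{j:\ i\le n_{t,j}\}.$$

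We use three fixed functions:

- $\mathrm{clip}(y)$ is the point of $[1/2,4]$ nearest to $y$.
- $\kappa(y)=\min\{y,1/y\}^{1/2}$, with $\kappa(0)=0$.
- $u$ is the $C^1$ function with $u(y)=0$ for $y\le1$, whose derivative is $y-1$ on $[1,2]$, $2-y/2$ on $[2,4]$, and $0$ beyond $4$.

Each occurrence of $\xi$ below is a fresh $\mathrm{Lap}(1)$ variable. Each row draws and publishes a fresh hash function $l\sim\mathcal F$. The cells of the row are the $W$ sets $\{x:l(x)=c\}$.

> **Algorithm 1: Layered RACE sketch (one copy)**
>
> 1. In one pass over $\mathcal D$, keep each record independently with probability $s$. Call the sample $\mathcal P$. Give each $x\in\mathcal P$ credit $\rho_x=100$.
> 2. For $t=T,T/2,\dots,1$:
>    - Create $\lceil\sqrt t\rceil$ *pilot rows*. For each cell, let $X$ be $a$ times the number of sampled records in it. Publish $X/t+\xi/(20(J_t+1))$.
>    - For $i=1,\dots,n_{t,0}$, create a *main row* with precision $b=b_{t,i}$. For each cell:
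>      - Put $z_x=\min\{1,\rho_x\}$ for each sampled record $x$ in the cell, and let $Z=a\sum_xz_x$.
>      - Publish $\mathrm{clip}(Z/t)+\xi/(20b)$.
>      - Update $\rho_x\leftarrow\rho_x-z_x\frac bt\kappa(Z/t)$ for these records.

> **Algorithm 2: Layered RACE query**
>
> 1. In each copy and at each level $t$, read the entries in the cells of $q$:
>    - Let $\hat\pi_t$ be the fraction of pilot entries that exceed $1/2$.
>    - Let $j_t$ be the largest $j\in\{0,\dots,J_t\}$ with $\hat\pi_t\le2^{-j}$, and put $n_t=n_{t,j_t}$.
>    - With $Y_i$ the entry of main row $i$, put $U_t=\frac t{n_t}\sum_{i\le n_t}\big(u(Y_i)-(20b_{t,i})^{-2}u''(Y_i)\big)$.
> 2. Return $\hat f_{\mathcal D}(q)$, the median of $\eta^{-1}\sum_tU_t$ over the $m$ copies.

Each level has at most $2t$ rows, so the whole sketch has $R=O(\epsilon N+L)$ rows. This is the size that RACE uses for its $\sqrt{N/\epsilon}$ bound. As with RACE, construction takes at most $NR$ hash evaluations and $RW$ noise draws, and a query takes at most $R$ hash evaluations. The pass retains at most $\epsilon N$ records in expectation.

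### 3.1 Privacy

Adding a record changes the prices paid by other records, which changes their weights in later rows. The exponent $1/2$ in $\kappa$ keeps these effects from growing. We show that any discrepancy in the published values is paid for by a decrease in the $\ell_1$ distance between the two credit vectors. The proofs for this section are in the Appendix.

**Theorem 3.** *For every LSH family and every profile with $I_g<\infty$, the $m$ copies of Algorithm 1 are together $\epsilon$-differentially private.*

### 3.2 Utility

The error has two main parts: a martingale controlled by $g$, and a bias from records with little credit left. Our main theorem bounds their sum.

**Theorem 4.** *For every LSH kernel, every profile with $I_g<\infty$, every dataset of at most $N$ records and every query $q$, with probability at least $1-\delta$,*
$$|\hat f_{\mathcal D}(q)-f_{\mathcal D}(q)|\le C\left(\sqrt{\frac{I_g\,G_{\mathcal D}(q)\,L}{\epsilon}}+\frac L\epsilon\right).$$

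The choice $g(p)=\sqrt p$ recovers the optimized form of Theorem 2, up to a constant and without tuning. Smaller profiles give stronger bounds.

**Corollary 1.** *Write $f=f_{\mathcal D}(q)$. Each of the following error bounds is achieved, with probability $1-\delta$ at each query, by one $\epsilon$-differentially private sketch.*

*(a) For a given $\gamma\in(0,1]$, the error is at most $C(\sqrt{HL/(\gamma\epsilon)}+L/\epsilon)$, where*
$$H=\sum_{x\in\mathcal D}k(x,q)\log^{1+\gamma}\frac{e^2}{k(x,q)}\ \le\ \min\Big\{6\tilde f_{\mathcal D}(q),\ f\log^{1+\gamma}\frac{e^2N}f\Big\}.$$

*(b) For a given $F>0$, the error is at most $C\big(\sqrt{(f+F)\log(1+N/F)L/\epsilon}+L/\epsilon\big)$.*

*(c) For all $\alpha\in(0,1]$, the error is at most $\alpha f+C\log(2+\epsilon N)L/(\alpha\epsilon)$.*

In some deployments no records may be retained. The same analysis then applies with one more logarithm.

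**Corollary 2.** *Theorem 4 also holds, with $\epsilon$ in the error bound replaced by $\epsilon/\log(2+\epsilon N)$, for an $\epsilon$-differentially private sketch that stores only $O(\epsilon N+L)$ ordinary RACE rows during the pass. Before noise is added, these rows can be merged and support deletions.*

### 3.3 Lower Bounds

The *agreement kernel* on $[W]^d$ is the fraction of coordinates on which $x$ and $q$ agree. It is the LSH kernel of the hash that returns a random coordinate. In this section, a mechanism *achieves* an error bound if it meets the bound with probability at least $3/4$ for each dataset of at most $N$ records and each query under consideration.

**Theorem 5.** *Fix a profile $g$, numbers $\epsilon,K>0$, and a function $h(N)=o(\sqrt N)$. Suppose that for all $N,d,W$, some $\epsilon$-differentially private mechanism achieves error $K\sqrt{G_{\mathcal D}(q)/\epsilon}+h(N)$ for the agreement kernel. Then $K\ge\sqrt{I_g}/48$. In particular, $I_g<\infty$.*

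Thus the factor $\sqrt{I_g}$ in Theorem 4 is optimal for every profile. The next result is sharp at every finite $N$.

**Theorem 6.** *Let $0<F\le N$ and $\epsilon>0$, and put $E^*=\min\{F,\sqrt{F\log(1+N/F)/\epsilon}\}$. Consider the queries with $f_{\mathcal D}(q)\le F$. For every LSH kernel, some $\epsilon$-differentially private mechanism achieves error $CE^*$. For the agreement kernel with $d$ and $W$ large enough, none achieves error $E^*/64$.*

## 4 Applications

Put $\tau=C\log(2+\epsilon N)L/\epsilon$, with $C$ large enough. The following statements are immediate from Corollary 1(c).

**Kernel Density Estimation:** Any query with $f_{\mathcal D}(q)\ge\tau/\alpha^2$ is answered within a factor $1\pm\alpha$ with probability $1-\delta$.

**Anomaly Detection:** For any threshold $F\ge\tau$, the sketch distinguishes $f_{\mathcal D}(q)\le F$ from $f_{\mathcal D}(q)\ge2F$ with probability $1-\delta$. The threshold need not be known when the sketch is built.

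**Classification:** Build one sketch per class, dividing $\delta$ by the number of classes. Each record enters one sketch, so the total privacy cost is $\epsilon$. Suppose the largest class sum at $q$ is at least $\tau/\alpha^2$. Then, with probability $1-\delta$, the class with the largest estimate has a true sum of at least $1-2\alpha$ times the largest.

## 5 Discussion

**Function Release at Scale:** A hash family with a large or infinite range can be composed with a pairwise independent map into $W=\lceil(2+\epsilon N)^2\rceil$ cells. This raises each kernel value by at most $1/W$. Hence $f$ grows by at most $1/\epsilon$, and by subadditivity $H$ grows by at most $6/\epsilon$. For fixed $\gamma$, Corollary 1 changes only in its constants. The constants in our proofs are large, and we report no experiments.

**Privacy and Utility:** Adapting to an unknown density has a small but unavoidable cost. By Theorem 6, a sketch designed for one density scale pays exactly one logarithm under the square root. By Theorem 5, no sketch achieves this at all scales at once, since $\int_0^1dp/(p\log(e^2/p))$ diverges.

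The lower bounds concern the class of all LSH kernels at constant failure probability. They leave room for better rates for particular kernels or low dimensions, and they do not settle the dependence on $\delta$. As in [1], the guarantees hold for each query separately.

## 6 Conclusion

The square root of the kernel in the private RACE bound is not forced by privacy. A layered sketch with the same worst-case number of rows achieves any profile whose reciprocal is integrable, and no mechanism achieves any other profile. This gives relative error for LSH kernel sums down to a logarithmic threshold, in any dimension.

## Appendix

For Theorems 3 and 4, we replace $g$ by $I_g\,g$ and so assume $I_g=1$. This changes neither the algorithm nor the claimed bound.

Since $g$ is nondecreasing, $p/g(p)\le\int_0^p1/g\le1$. Thus $g(p)\ge p$ and $n_{t,0}\le t$. Likewise $2^{-j}/g(2^{-j})\le2\int_{2^{-j-1}}^{2^{-j}}1/g$, so these ratios sum to at most $2$. By concavity, $g(p)/p$ is nonincreasing, so $n_{t,j}$ is nonincreasing in $j$. Also $J_t+1\le2^{J_t}\le t^{1/4}$. It follows that
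$$\sum_ib_{t,i}=\sum_jn_{t,j}\le3t,\qquad b_{t,i}\le\sqrt t,\qquad b_{t,i}\ge j+1\ \text{ for } i\le n_{t,j}.\tag{1}$$
All sums over $t$ run over the levels. Summing two geometric series gives
$$\sum_t\kappa(y/t)\le\frac2{1-2^{-1/2}}<7\qquad(y\ge0).\tag{2}$$

### Privacy

**Proof Sketch:** We prove a contraction inequality for one cell and sum it over the whole sketch. This bounds the sensitivity for every choice of hash functions.

**Lemma 1.** *Consider one cell of a main row. Let $\rho\ge0$ be the credit vector before the cell is processed, let $\rho^+$ be the vector afterwards, and let $v=20b\,\mathrm{clip}(Z/t)$. Then $\rho^+\ge0$, and any two inputs $\rho,\bar\rho$ satisfy*
$$\|\rho^+-\bar\rho^+\|_1+\frac{|v-\bar v|}{80a}\le\|\rho-\bar\rho\|_1.$$

*Proof.* Credits outside the cell do not change, so we ignore them. Let $P(Z)=\frac bt\kappa(Z/t)$, so that $\rho^+=\rho-P(Z)z$. By (1), $P\le1$, and hence $\rho^+\ge0$. For $Z\notin\{0,t\}$ we have $Z|P'(Z)|=P(Z)/2$.

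The map $\rho\mapsto(\rho^+,v/(80a))$ is continuous. In the open orthant it is $C^1$ outside finitely many hyperplanes. We bound the $\ell_1$ norm of its partial derivative in $\rho_x$ there.

If $\rho_x>1$, the derivative is $(\mathbf e_x,0)$, which has norm $1$. If $\rho_x<1$, then
$$\Big\|\frac{\partial\rho^+}{\partial\rho_x}\Big\|_1=\|(1-P)\mathbf e_x-aP'(Z)z\|_1\le1-P+Z|P'|=1-\frac P2.$$
In this case also, since $\kappa\ge1/2$ on $[1/2,4]$,
$$\frac1{80a}\Big|\frac{\partial v}{\partial\rho_x}\Big|=\frac b{4t}\mathbf 1\{t/2<Z<4t\}\le\frac P2.$$

So every partial derivative has norm at most $1$. Integrating along a segment proves the inequality for endpoints in the open orthant that avoid the hyperplanes. Continuity gives it for all endpoints. ∎

*Proof of Theorem 3.* Consider one copy. Fix the hash functions and two samples $\mathcal P$ and $\mathcal P\cup\{x\}$. The credits do not depend on the noise. After each row is rescaled by a public factor, the output is therefore a deterministic vector plus independent $\mathrm{Lap}(1)$ noise.

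In the main rows, omitting $x$ has the same effect as giving it initial credit $0$. The two credit vectors thus start at distance $100$. Lemma 1 telescopes over the cells and gives $\sum|v-\bar v|\le8000a$.

In each pilot row of level $t$, one rescaled entry changes by $20(J_t+1)a/t$. These changes total at most $40a\sum_tt^{-1/4}\le252a$.

The sensitivity is thus at most $10^4a=\epsilon_0/(2s)$. If $s=1$, Theorem 1 shows that the copy is $\epsilon_0$-private.

Otherwise $s=\epsilon_0$, and the copy is $\frac12$-private as a function of the sample. Let $Q$ be the output law on $\mathcal D$. The law on $\mathcal D\cup\{x\}$ is $(1-s)Q+sQ'$, where $e^{-1/2}Q\le Q'\le e^{1/2}Q$. We have $1-s+se^{1/2}\le e^s$ and $1-s+se^{-1/2}\ge e^{-s/2}$, so the copy is again $\epsilon_0$-private. Composing the $m$ copies completes the proof. ∎

### Utility

**Proof Sketch:** Lemma 2 relates the distribution of cell masses to the profile. Lemma 3 shows that records rarely run out of credit at high levels. Lemma 4 shows that the pilot selects a good number of rows. Lemma 5 combines them.

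In Lemmas 2–5 we fix one copy, its sample $\mathcal P$, and the query $q$. For $l\sim\mathcal F$, put
$$X=a\,\#\{x\in\mathcal P:l(x)=l(q)\},\qquad S(y)=\Pr[X>y],\qquad\mu=\mathbb EX=af_{\mathcal P}(q).$$

The first lemma is a case of the classical subadditivity of concave Choquet integrals [21].

**Lemma 2.** $\sum_tt\,g(S(t/4))\le8a\,G_{\mathcal P}(q)$.

*Proof.* For a bounded random integer $K\ge0$, let $\Gamma(K)=\sum_{i\ge1}g(\Pr[K\ge i])$. Given an event $E$, put $p_i=\Pr[K\ge i]$ and $c_i=\Pr[E,\,K\ge i]\le p_i$. Then $\Pr[K+\mathbf 1_E\ge i]=p_i+c_{i-1}-c_i$. By concavity,
$$g(p_i+c_{i-1}-c_i)-g(p_i)\le g(c_{i-1})-g(c_i).$$
Summing over $i$ gives $\Gamma(K+\mathbf 1_E)\le\Gamma(K)+g(\Pr E)$. Adding the collision events one at a time, we obtain
$$\int_0^\infty g(S(y))\,dy=a\,\Gamma(X/a)\le aG_{\mathcal P}(q).$$
Finally, $t\,g(S(t/4))\le8\int_{t/8}^{t/4}g(S(y))\,dy$, and these intervals do not overlap. ∎

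For a main row $r$ with hash $l_r$ and a point $y$, let $Z_r(y)$ be the value of $Z$ in the cell of $y$. Let $X_r(y)\ge Z_r(y)$ be $a$ times the number of sampled records in that cell. Define
$$e_t=\max_{x\in\mathcal P}\Pr[\rho_x<1\text{ at the end of level }t],$$
with $e_t=0$ if $\mathcal P$ is empty. Credits never increase, and $l_r$ is independent of the credits at the start of row $r$. So each main row of level $t$ satisfies
$$\mathbb E[X_r(y)-Z_r(y)\mid l_r]\le e_tX_r(y).\tag{3}$$

**Lemma 3.** $e_t\le t^{-1/2}$ *for every level $t$.*

*Proof.* Let $e^*=\max_t\sqrt t\,e_t$, which is finite. Fix $x\in\mathcal P$ and a level $t$. Write $t_r$ and $b_r$ for the level and precision of a main row $r$.

If $y/4\le y'\le y$, then $\kappa(y')\le2\kappa(y)$. Also $\kappa\le1$ everywhere. So by the end of level $t$, record $x$ has spent at most $2A+B$, where
$$A=\sum_{r:\,t_r\ge t}\frac{b_r}{t_r}\kappa\Big(\frac{X_r(x)}{t_r}\Big),\qquad B=\sum_{r:\,t_r\ge t}\frac{b_r}{t_r}\mathbf 1\{Z_r(x)<X_r(x)/4\}.$$

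The variables $X_r(x)$ are independent and identically distributed, so (1) and (2) give $\mathbb EA\le21$. Each summand of $A$ lies in $[0,t^{-1/2}]$, so $\operatorname{Var}A\le21t^{-1/2}$. Chebyshev's inequality gives $\Pr[A>28]\le\frac37t^{-1/2}$.

By (3) and Markov's inequality, $\Pr[Z_r(x)<X_r(x)/4]\le\frac43e_{t_r}$. Hence
$$\mathbb EB\le4\sum_{t'\ge t}e_{t'}\le14e^*t^{-1/2},$$
and so $\Pr[B>28]\le\frac12e^*t^{-1/2}$.

If $A,B\le28$, then $x$ retains at least $16$ credits. Maximizing over $x$ and $t$ gives $e^*\le\frac37+\frac12e^*$, so $e^*\le1$. ∎

Define
$$V_t=\frac{t^2}{n_t}\min\big\{1,\ S(t/2)+e^{-10(j_t+1)}\big\}.$$
This quantity depends only on the pilot rows.

**Lemma 4.** $\mathbb E\sum_tV_t\le64aG_{\mathcal P}(q)+C$.

*Proof.* Fix $t$ and write $J=J_t$, $j=j_t$ and $\hat\pi=\hat\pi_t$. Let $\pi$ be the probability that a pilot entry of $q$ exceeds $1/2$. This happens with probability at least $1/2$ when $X>t/2$, and at most $\frac12e^{-5(J+1)}$ when $X\le t/4$. Thus
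$$S(t/2)/2\le\pi\le S(t/4)+2^{-J}/100.$$

Put $\lambda=(\pi+2^{-J})/4$, and call the pilot *good* if $|\hat\pi-\pi|\le\lambda$. Since $\pi\le4\lambda$ and $\lambda\ge t^{-1/4}/4$, Bernstein's inequality bounds the probability of a bad pilot by
$$2\exp\Big(-\frac{\sqrt t\,\lambda^2}{2\pi+2\lambda/3}\Big)\le2e^{-t^{1/4}/36}.$$

Suppose the pilot is good. Then $\frac34\pi\le\hat\pi+2^{-J}/4\le\frac542^{-j}$, so $S(t/2)/4\le2^{-j}$. Since $g(p)/p$ is nonincreasing,
$$\frac{t^2S(t/2)}{n_t}\le t\,S(t/2)\frac{g(2^{-j})}{2^{-j}}\le4t\,g\big(S(t/2)/4\big)\le4t\,g(S(t/4)).$$

For the remaining term there are two cases.

- If $j=J$, then $e^{-10(J+1)}\le2^{-12(J+1)}\le t^{-3}$. The term is at most $1/t$.
- If $j<J$, then $\hat\pi>2^{-j-1}\ge2^{-J}$. Hence $\hat\pi\le\frac54\pi+\frac142^{-J}\le\frac54S(t/4)+\frac38\hat\pi$. This gives $2^{-j}<2\hat\pi\le4S(t/4)$. The term is at most $t^22^{-j}/n_t\le t\,g(2^{-j})\le4t\,g(S(t/4))$.

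For a bad pilot we use $V_t\le t^2$. Altogether,
$$\mathbb EV_t\le8t\,g(S(t/4))+1/t+2t^2e^{-t^{1/4}/36}.$$
Sum over $t$ and apply Lemma 2. ∎

**Lemma 5.** *If $a|\mathcal P|\le2T$, then $\mathbb E\,|\sum_tU_t-\mu|\le44\sqrt{aG_{\mathcal P}(q)}+C$.*

*Proof.* We need three facts about $u$.

First, $\sum_tu'(y/t)$ equals $0$ on $[0,1]$, $y-1$ on $[1,2]$, and $1$ on $[2,2T]$. Integrating and using $X\le2T$, we get
$$0\le\mu-\sum_tt\,\mathbb Eu(X/t)\le3/2.\tag{4}$$

Second, $u$ is nondecreasing, $1$-Lipschitz, zero up to $1$, and constant from $4$ on. For $0\le y'\le y$ with $y>0$, checking $y\le4$ and $y>4$ separately gives
$$0\le u(y)-u(y')\le4\cdot\mathbf 1\{y>1\}\,(1-y'/y).\tag{5}$$

Third, let $Y=y+\xi/\lambda$ with $\lambda>0$. Integrating by parts twice against the Laplace density gives $\mathbb Eu''(Y)=\lambda^2(\mathbb Eu(Y)-u(y))$. That is,
$$\mathbb E[u(Y)-\lambda^{-2}u''(Y)]=u(y).\tag{6}$$

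Now condition on all pilot rows. They are independent of the main rows, and they fix the numbers $n_t$. For a main row $r$ of level $t$ read by Algorithm 2, let $Y_r$ be the entry of $q$ and put
$$\tilde u_r=u(Y_r)-(20b_r)^{-2}u''(Y_r).$$
Let $\bar u_r$ be the conditional mean of $\tilde u_r$ given all earlier main rows. Since $u\circ\mathrm{clip}=u$, identity (6) shows that $\bar u_r$ is also the conditional mean of $u(Z_r(q)/t)$. In particular, $\bar u_r\le\mathbb Eu(X/t)$. With the inner sums running over the rows read at level $t$,
$$\sum_tU_t-\sum_tt\,\mathbb Eu(X/t)=\underbrace{\sum_t\frac t{n_t}\sum_r(\tilde u_r-\bar u_r)}_{D_1}-\underbrace{\sum_t\frac t{n_t}\sum_r\big(\mathbb Eu(X/t)-\bar u_r\big)}_{D_2}.$$

*The martingale $D_1$.* We have $0\le u\le3/2$ and $|u''|\le1$, so $|\tilde u_r|\le2$. Also $\tilde u_r=0$ when $Y_r<1$. If $X_r(q)\le t/2$, the clipped value is $1/2$, and $Y_r\ge1$ requires $\xi\ge10b_r\ge10(j_t+1)$ by (1). Hence
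$$\mathbb E\tilde u_r^2\le4\min\{1,\ S(t/2)+e^{-10(j_t+1)}\}.$$
Martingale differences are orthogonal, so $\mathbb E[D_1^2\mid\text{pilot}]\le4\sum_tV_t$. Lemma 4 gives $\mathbb E|D_1|\le16\sqrt{aG_{\mathcal P}(q)}+C$.

*The bias $D_2$.* This term is nonnegative. By (3) and (5), each $\mathbb Eu(X/t)-\bar u_r$ has mean at most $4e_tS(t)$. Using Lemma 3, the bound $S(t)\le\min\{1,\mu/t\}$, and (2),
$$\mathbb ED_2\le4\sum_t\sqrt t\,\min\{1,\mu/t\}=4\sqrt\mu\sum_t\kappa(\mu/t)\le28\sqrt\mu.$$

Since $g(p)\ge p$, we have $\mu\le aG_{\mathcal P}(q)$. The two bounds and (4) prove the lemma. ∎

*Proof of Theorem 4.* We now average over the sample. We have $\mathbb E\,aG_{\mathcal P}(q)=\eta G_{\mathcal D}(q)$ and $\mathbb E\mu=\eta f_{\mathcal D}(q)$. Moreover,
$$\operatorname{Var}\mu\le a(1-s)\,\eta f_{\mathcal D}(q)\le\eta G_{\mathcal D}(q),$$
because $a\le1$ whenever $s<1$.

Let $E$ be the event $a|\mathcal P|\le2T$. By Markov's inequality, it fails with probability at most $\eta N/(2T)\le1/16$. Lemma 5 and Jensen's inequality give
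$$\mathbb E\Big[\mathbf 1_E\,\Big|\eta^{-1}\sum_tU_t-f_{\mathcal D}(q)\Big|\Big]\le45\sqrt{G_{\mathcal D}(q)/\eta}+C/\eta.$$
The error of one copy therefore exceeds eight times the right side with probability at most $\frac18+\frac1{16}<\frac14$. By Hoeffding's inequality, the error of the median does so with probability at most $e^{-m/8}\le\delta$. Finally, $1/\eta=20000m/\epsilon\le CL/\epsilon$. ∎

*Proof of Corollary 1.* (a) Take $g(p)=p\log^{1+\gamma}(e^2/p)$. Differentiation shows that $g$ is a profile with $g(p)\le6\sqrt p$. Also $I_g=\int_2^\infty y^{-1-\gamma}dy\le1/\gamma$. Padding the list of kernel values with zeros and applying Jensen's inequality gives $H\le Ng(f/N)$.

(b) Take $g(p)=p+F/N$ for $p>0$. Then $I_g=\log(1+N/F)$ and $G_{\mathcal D}(q)\le f+F$.

(c) Use (b) with $F=1/\epsilon$, and apply the inequality $\sqrt{xy}\le\alpha x+y/(4\alpha)$ with $x=f+F$. ∎

*Proof of Corollary 2.* Put $\Lambda=1+\log_2(1+\epsilon N)$. Run the algorithms with $s=1$, $a=\eta=\epsilon_0/(400\Lambda)$ and $z_x\equiv1$, without credits. Every published value is then a noisy function of one RACE counter.

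There are at most $\Lambda$ levels. By (1), the rescaled main rows have sensitivity at most $60a$ per level. The total sensitivity is at most $60a\Lambda+252a\le\epsilon_0$, which gives privacy. The utility proof applies with $e_t=0$ and the new value of $\eta$. ∎

### Lower Bounds

**Proof Sketch:** We run the mechanism on $N$ copies of a random point. The output holds at most $\epsilon N$ nats of information about that point. We show that accuracy at each density scale uses a separate share of this information.

Let $x$ be uniform in $[W]^d$, and let $\mathcal D$ consist of $N$ copies of $x$. Let $M$ be the table of all answers $\hat f_{\mathcal D}(q)$, with any query-time randomness drawn in advance. Applying Definition 1 a total of $N$ times, the law of $M$ given $x$ is at most $e^{\epsilon N}$ times its law $Q_\emptyset$ on the empty dataset. Hence
$$I(M;x)\le\mathbb E_x\,\mathrm{KL}(Q_{M|x}\,\|\,Q_\emptyset)\le\epsilon N.$$

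Form $q_p$ by keeping each coordinate of $x$ independently with probability $p$ and redrawing the others uniformly. Put $\iota(p)=I(M;q_p)/p$. Then $\iota\ge0$ and $\iota(1)\le\epsilon N$.

**Lemma 6.** *Let $\phi$ take values in $[0,1]$, and put $A(\mu)=\mathbb E\phi(M,q_\mu)$. If $0<2\mu\le p\le1/2$, then*
$$\iota(2p)-\iota(p)\ge\mu\,A'(\mu)^2.$$

*Proof.* Let $w=q_{2p}$, and let $\sigma_1,\dots,\sigma_d$ be independent fair bits. Form $y$ by keeping $w_i$ when $\sigma_i=1$ and redrawing it otherwise. Then $(M,y)$ has the law of $(M,q_p)$.

The coordinates of $w$ are independent. So for any $B\subseteq[d]$, the chain rule gives $I(M;w_B)\le\sum_{i\in B}I(M;w_i\mid w_{<i})$. Averaging over $B=\{i:\sigma_i=1\}$ gives $I(M;y,\sigma)\le\frac12I(M;w)$.

Since $y$ is independent of $\sigma$, we also have $I(M;y,\sigma)=I(M;y)+I(\sigma;M,y)$. Put $\zeta_i=\mathbb E[2\sigma_i-1\mid M,y]$. By Pinsker's inequality and the independence of the $\sigma_i$,
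$$\frac12\sum_i\mathbb E\zeta_i^2\le\sum_iI(\sigma_i;M,y)\le I(\sigma;M,y)\le p\,\big(\iota(2p)-\iota(p)\big).\tag{7}$$

Next let $\theta=\mu/p\le1/2$, and let $\omega_1,\dots,\omega_d$ be independent $\mathrm{Bernoulli}(\theta)$ bits. Form $y'$ by keeping $y_i$ when $\omega_i=1$ and redrawing it otherwise. Then $\mathbb E\phi(M,y')=A(p\theta)$. Define
$$\psi_i=\mathbb E[\phi(M,y')\mid M,y,\omega_i=1]-\mathbb E[\phi(M,y')\mid M,y,\omega_i=0].$$
These functions of $(M,y)$ have three properties.

1. Differentiating in $\theta$ (the Margulis–Russo formula) gives $\sum_i\mathbb E\psi_i=pA'(\mu)$.
2. Given $(M,y)$, the variables $(\omega_i-\theta)/\sqrt{\theta(1-\theta)}$ are centered and orthonormal, and $\phi(M,y')$ has variance at most $1/4$. Bessel's inequality gives $\theta(1-\theta)\sum_i\psi_i^2\le1/4$. Thus $\sum_i\psi_i^2\le1/(2\theta)$.
3. Given $\sigma_i=0$, the coordinate $y_i$ is uniform and independent of $M$ and the other coordinates. Redrawing it does not change the joint law, so $\mathbb E[\psi_i\mid\sigma_i=0]=0$. Hence $\mathbb E\psi_i=\mathbb E[(2\sigma_i-1)\psi_i]=\mathbb E[\zeta_i\psi_i]$.

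By the Cauchy–Schwarz inequality and (7),
$$p^2A'(\mu)^2=\Big(\sum_i\mathbb E\zeta_i\psi_i\Big)^2\le2p\,\big(\iota(2p)-\iota(p)\big)\cdot\frac p{2\mu}.$$
Rearranging proves the lemma. ∎

**Lemma 7.** *Let $0<\nu\le1/2$, $0<\Delta\le\nu/16$, $W\ge2/\Delta$ and $d\ge48\nu/\Delta^2$. Suppose that for every $x$ and $q$ with $k(x,q)\le\nu$, the error at $q$ on $N$ copies of $x$ is at most $N\Delta$ with probability at least $3/4$. Then*
$$\iota(2p)-\iota(p)\ge\frac\nu{576\Delta^2}\qquad\text{for all }p\in[\nu,1/2].$$

*Proof.* Let $\mu\le\nu/2$. The mean of $k(x,q_\mu)$ is within $1/W\le\Delta/2$ of $\mu$, and its variance is at most $\nu/d$. By Chebyshev's inequality, $|k(x,q_\mu)-\mu|<\Delta$ with probability at least $11/12$. In that case $k(x,q_\mu)\le\nu$. Given $x$, the query is independent of $M$. Therefore $|\hat f_{\mathcal D}(q_\mu)/N-\mu|<2\Delta$ with probability at least $2/3$.

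Let $\phi(M,q)=\mathbf 1\{\hat f_{\mathcal D}(q)/N>\nu/4+2\Delta\}$. Then $A(\nu/4)\le1/3$ and $A(\nu/4+4\Delta)\ge2/3$. The function $A$ is a polynomial, so some $\mu\in[\nu/4,\nu/2]$ has $A'(\mu)\ge1/(12\Delta)$. Apply Lemma 6 at this $\mu$. ∎

*Proof of Theorem 5.* Fix an integer $J\ge1$. For $1\le j\le J$, put
$$\nu_j=2^{-j},\qquad\Delta_j=2K\sqrt{g(\nu_j)/(\epsilon N)}.$$
Take $N$ so large that $\Delta_j\le\nu_j/16$ and $h(N)\le N\Delta_j/2$ for all these $j$. Then take $d$ and $W$ large enough for Lemma 7. When $k(x,q)\le\nu_j$, the assumed error bound is at most $N\Delta_j$. Applying Lemma 7 with $p=\nu_j$ and summing over $j$,
$$\epsilon N\ge\iota(1)-\iota(2^{-J})\ge\frac{\epsilon N}{2304K^2}\sum_{j=1}^J\frac{2^{-j}}{g(2^{-j})}\ge\frac{\epsilon N}{2304K^2}\int_{2^{-J}}^1\frac{dp}{g(p)}.$$
Letting $J\to\infty$ gives $I_g\le(48K)^2$. ∎

*Proof of Theorem 6.* For the upper bound, the constant answer $0$ has error at most $F$. This suffices when $F<1/\epsilon$, because then $F\le CE^*$. When $F\ge1/\epsilon$, use the better of this answer and Corollary 1(b) with $\delta=1/4$.

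For the lower bound, suppose that error $E^*/64$ is achieved. Let $\nu=2^{-J}$ be the largest power of two that is at most $F/(2N)$. Then
$$\nu>\frac F{4N},\qquad J\ge\log_2\frac{2N}F\ge\log\Big(1+\frac NF\Big).$$
Put $\Delta=E^*/(64N)\le\nu/16$, and take $d$ and $W$ as in Lemma 7. Applying that lemma at $p=2^{-1},\dots,2^{-J}$ and summing,
$$\epsilon N\ge\frac{J\nu}{576\Delta^2}\ge\frac{4096}{2304}\cdot\frac{NF\log(1+N/F)}{(E^*)^2}>\epsilon N.$$
This is a contradiction. ∎
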